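\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newcommand{\mA}{\mathrm{A}}
\newcommand{\mB}{\mathrm{B}}
\newcommand{\mE}{\mathrm{E}}
\newcommand{\mH}{\mathrm{H}}
\newcommand{\mJ}{\mathrm{J}}
\newcommand{\mL}{\mathrm{L}}
\newcommand{\mM}{\mathrm{M}}
\newcommand{\mN}{\mathrm{N}}
\newcommand{\mP}{\mathrm{P}}
\newcommand{\mQ}{\mathrm{Q}}
\newcommand{\mR}{\mathrm{R}}
\newcommand{\mS}{\mathrm{S}}
\newcommand{\mT}{\mathrm{T}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\PCG}{\mathrm{PCG}}
\newcommand{\cond}{\mathrm{cond}}
\newcommand{\Imag}{\operatorname{Im}}
\newcommand{\Vh}{\mathrm{V}_{h}}
\newcommand{\mbVh}{\mathbb{V}_{h}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bu}{\boldsymbol{u}}
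\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newenvironment{pf}{\par\noindent\textbf{Proof:}\par}{\hfill$\Box$\par\medskip}

\title{\textbf{A short convergence proof for accelerated non-local}\\
  \textbf{exchange in generalized optimized Schwarz methods}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Claeys and Atchekzai accelerate the generalized optimized Schwarz
  method by evaluating its exchange operator with a fixed number of
  conjugate gradient steps, started from the previous result. We give a
  short proof that the resulting Richardson iteration converges
  geometrically to the exact discrete solution when this number is
  large enough. The proof eliminates the inner unknown and leaves one
  scalar inequality. It requires a weaker condition than theirs and
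  gives a rate that is at least as good. We also correct two details
  of the statement in their preprint.
\end{abstract}

\section*{Introduction}

This note deals with the generalized optimized Schwarz method of Claeys
and Parolin \cite{CP}, a substructuring solver for the Helmholtz
equation. The method couples subdomains through a non-local exchange
operator, and each application of that operator costs one global
hermitian positive definite (HPD) solve. Claeys and Atchekzai \cite{CA}
replace this solve by $k$ steps of the preconditioned conjugate gradient
(PCG), recycling the previous output as initial guess. Their main
result, \cite[Lem.~7.2]{CA}, says that for $k$ fixed and large enough
the outer Richardson iteration still converges geometrically, and to the
right limit.\footnote{Numbering and comments refer to the arXiv version
of \cite{CA}. We have not been able to compare it with the text of the
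journal version.}

\medskip\noindent
The proof in \cite{CA} is the only one we know. It derives coupled
inequalities for the increments of the outer iterates and the errors of
the inner solves, and rescales them into a symmetric $2\times2$ system.
It then shows that the iterates form a Cauchy sequence, identifies the
limit, and estimates the largest eigenvalue of the system.

All these steps can be avoided. The recycled guess has just been used to
update the outer iterate, so it can be read off from the last two outer
iterates. After this substitution, the textbook PCG estimate becomes an
inequality for the outer error $\be^{(n)}$ alone:
\begin{equation*}
  \Vert\be^{(n+1)}\Vert\leq(\rho+3\epsilon)\Vert\be^{(n)}\Vert
  +\epsilon\Vert\be^{(n-1)}\Vert .
\end{equation*}
Here $\rho$ is the contraction factor of the exact iteration and
$\epsilon$ is the error reduction guaranteed by $k$ PCG steps. As in
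\cite{CA}, the impedance and the preconditioner are HPD and the
relaxation parameter lies in $(0,1)$. Geometric convergence for
$\rho+4\epsilon<1$ follows by induction (Theorem \ref{Main}). Under the
more restrictive hypothesis of \cite[Lem.~7.2]{CA} we obtain the rate
$\rho+2\sqrt{\epsilon}<1$ in place of $\rho+4\sqrt{\epsilon}$
(Corollary \ref{Original}). The printed form of that lemma needs two
corrections, explained in Section \ref{Comparison}: its prefactor
presupposes a particular initial guess, and its assertion
$\rho+4\sqrt{\epsilon}<1$ can fail.

\medskip\noindent
The algorithm, and the idea of comparing each step with an exact one
through the PCG estimate, come from \cite{CA}. The analysis of inexact
inner solves as perturbations is classical, see Nichols \cite{Ni}, and
Golub and Overton \cite{GO} for error bounds by scalar recurrences.
Convergence with a fixed number of warm-started inner steps is also
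known for splitting methods in convex optimization \cite{BS,CL}. Our
contribution is the elimination carried out in Section \ref{Analysis}.
The sections before it recall the setting, with proofs of the facts we
use, so that the PCG estimate is the only result on which the argument
relies without proof.

\section{Wave propagation problem}

Let $\Omega\subset\mathbb{R}^d$ be a bounded polyhedral domain, let
$\kappa>0$ and $f\in\mL^2(\partial\Omega)$, and let $\Vh(\Omega)$ be a
space of continuous Lagrange finite elements on a triangulation of
$\Omega$. The discrete Helmholtz problem with impedance boundary
condition asks for $u\in\Vh(\Omega)$ such that
\begin{equation}\label{Discrete}
  \int_\Omega(\nabla u\cdot\nabla\overline v-\kappa^2u\overline v)\,d\bx
  -i\kappa\int_{\partial\Omega}u\overline v\,ds
  =\int_{\partial\Omega}f\overline v\,ds\qquad\forall v\in\Vh(\Omega).
\end{equation}
As in \cite{CA}, unique solvability of \eqref{Discrete} is a standing
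assumption. We identify finite element functions with their nodal
vectors and write $^*$ for the conjugate transpose. For an HPD matrix
$\mH$ we set $\Vert\bx\Vert_{\mH}^2:=\bx^*\mH\bx$.

\section{Subdomain partition}

Split $\Omega$ into non-overlapping subdomains
$\Omega_1,\dots,\Omega_\mJ$ made of mesh elements, with boundaries
$\Gamma_j$ and skeleton $\Sigma:=\bigcup_j\Gamma_j$. Write $\Vh(X)$ for
the space of restrictions to $X$ of functions of $\Vh(\Omega)$, and set
$\mbVh(\Omega):=\prod_j\Vh(\Omega_j)$ and
$\mbVh(\Sigma):=\prod_j\Vh(\Gamma_j)$. The trace matrix
$\mB:\mbVh(\Omega)\to\mbVh(\Sigma)$ and the injective restriction matrix
$\mR:\Vh(\Sigma)\to\mbVh(\Sigma)$ are given by
$\mB\bu:=(u_j\vert_{\Gamma_j})_j$ and
$\mR\bp:=(\bp\vert_{\Gamma_j})_j$. The block diagonal Helmholtz matrix
$\mA$ is defined on $\mbVh(\Omega)$ by
\begin{equation*}
  \bv^*\mA\bu:=\sum_{j=1}^{\mJ}\Big(
  \int_{\Omega_j}(\nabla u_j\cdot\nabla\overline v_j-\kappa^2u_j\overline v_j)\,d\bx
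  -i\kappa\int_{\Gamma_j\cap\partial\Omega}u_j\overline v_j\,ds\Big).
\end{equation*}
In particular $\Imag(\bu^*\mA\bu)\leq0$ for all $\bu$.

\section{Exchange and scattering operators}

Fix an HPD matrix $\mT$ on $\mbVh(\Sigma)$, called the impedance. From
now on $\Vert\cdot\Vert$ stands for $\Vert\cdot\Vert_{\mT^{-1}}$ and for
the induced operator norm. The matrix $\mL:=\mR^*\mT\mR$ is HPD, and
\begin{equation}\label{Isometry}
  \Vert\mT\mR\bp\Vert=\Vert\bp\Vert_{\mL}\qquad\forall\bp\in\Vh(\Sigma).
\end{equation}
The exchange and scattering operators are
\begin{equation*}
  \Pi:=2\mT\mR\mL^{-1}\mR^*-\Id,\qquad
  \mS:=\Id+2i\mT\mB(\mA-i\mB^*\mT\mB)^{-1}\mB^*.
\end{equation*}
The following properties are known, see \cite[Lem.~3.5 and 5.2]{Cl}.

\begin{lem}\label{NonExpansive}\quad\\
  The operator $\Pi$ is an isometry. The operator $\mS$ is well defined
  and $\Vert\mS\Vert\leq1$.
\end{lem}
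\begin{pf}
  The matrix $\mQ:=\mT\mR\mL^{-1}\mR^*$ satisfies $\mQ^2=\mQ$, and
  $\mT^{-1}\mQ$ is hermitian. So $\Pi=2\mQ-\Id$ is a
  $\mT^{-1}$-orthogonal reflection.

  If $(\mA-i\mB^*\mT\mB)\bu=0$, then
  $\Vert\mB\bu\Vert_\mT^2=\Imag(\bu^*\mA\bu)\leq0$, whence $\mB\bu=0$
  and $\mA\bu=0$. The components of $\bu$ then glue into a solution of
  \eqref{Discrete} with $f=0$, so $\bu=0$. Thus $\mS$ is well defined.
  Given $\bq$, put $\bu:=(\mA-i\mB^*\mT\mB)^{-1}\mB^*\bq$ and
  $\bv:=\mB\bu$. Then $\bv^*\bq=\bu^*\mA\bu-i\Vert\bv\Vert_\mT^2$ and
  $\mS\bq=\bq+2i\mT\bv$, so that
  \begin{equation*}
    \Vert\mS\bq\Vert^2=\Vert\bq\Vert^2+4\Imag(\bv^*\bq)+4\Vert\bv\Vert_\mT^2
    =\Vert\bq\Vert^2+4\Imag(\bu^*\mA\bu)\leq\Vert\bq\Vert^2 .
  \end{equation*}
\end{pf}

\section{Skeleton equation}

The Schwarz method solves the equation
\begin{equation}\label{Skeleton}
  (\Id+\Pi\mS)\bq=\bg .
\end{equation}
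For a suitable $\bg$ built from $f$, it is a reformulation of
\eqref{Discrete}, see \cite[Sec.~6]{Cl}. In what follows $\bg$ is
arbitrary. Fix $\alpha\in(0,1)$ and set
\begin{equation}\label{MN}
  \begin{aligned}
    \mN&:=(1-\alpha)\Id+\alpha\mS,\\
    \mM&:=(1-\alpha)\Id-\alpha\Pi\mS=\mN-2\alpha\mT\mR\mL^{-1}\mR^*\mS .
  \end{aligned}
\end{equation}
Both have norm at most $1$ by Lemma \ref{NonExpansive}. An exact
Richardson step for \eqref{Skeleton} is the map
$\bq\mapsto\mM\bq+\alpha\bg$. Its speed is described by
\begin{equation*}
  \rho:=\Vert\mM\Vert,\qquad
  \gamma_h:=\min_{\Vert\bq\Vert=1}\Vert(\Id+\Pi\mS)\bq\Vert,\qquad
  \delta:=\alpha(1-\alpha)\gamma_h^2 .
\end{equation*}
These numbers are related by a standard argument, compare
\cite[Thm.~9.2]{CP}. The identity
$\Vert\mM\bq\Vert^2=(1-\alpha)\Vert\bq\Vert^2+\alpha\Vert\Pi\mS\bq\Vert^2
-\alpha(1-\alpha)\Vert(\Id+\Pi\mS)\bq\Vert^2$ gives
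\begin{equation}\label{Rho}
  \rho^2\leq1-\delta,\qquad\text{hence}\quad\delta\leq1
  \quad\text{and}\quad\rho\leq1-\delta/2 .
\end{equation}

\section{Truncated exchange with recycling}

Let $\mP$ be an HPD preconditioner for $\mL$. Denote by
$\PCG_k(\bx,\bb)$ the $k$-th PCG iterate for the system $\mL\bp=\bb$,
started from $\bx$. The classical estimate \cite[Cor.~5.6.7]{LS} states
that, for all $\bx$ and $\bb$,
\begin{equation}\label{CG}
  \Vert\PCG_k(\bx,\bb)-\mL^{-1}\bb\Vert_\mL
  \leq\epsilon\,\Vert\bx-\mL^{-1}\bb\Vert_\mL,\qquad
  \epsilon:=2\Big(\frac{\sqrt{\cond(\mP\mL)}-1}{\sqrt{\cond(\mP\mL)}+1}\Big)^k,
\end{equation}
where $\cond(\mP\mL)$ is the ratio of the largest to the smallest
eigenvalue of $\mP\mL$. Given $\bq^{(0)}$ and $\bp^{(0)}$, the algorithm
of \cite[Eq.~(20)]{CA} computes, for $n\geq0$,
\begin{equation}\label{Algo}
  \begin{aligned}
    \bp^{(n+1)}&=\PCG_k(\bp^{(n)},\mR^*\mS\bq^{(n)}),\\
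    \bq^{(n+1)}&=\mN\bq^{(n)}-2\alpha\mT\mR\bp^{(n+1)}+\alpha\bg .
  \end{aligned}
\end{equation}

\section{Convergence analysis}\label{Analysis}

Suppose that $\rho+4\epsilon<1$. Then the exact step is a contraction,
so \eqref{Skeleton} has a unique solution
$\bq^{(\infty)}=\mM\bq^{(\infty)}+\alpha\bg$. Write
$\be^{(n)}:=\bq^{(n)}-\bq^{(\infty)}$. If the inner solver returned
$\bp$ at step $n$, the next error would be
\begin{equation*}
  \mE_n(\bp):=\mN\bq^{(n)}-2\alpha\mT\mR\bp+\alpha\bg-\bq^{(\infty)} .
\end{equation*}
We evaluate $\mE_n$ at the output of PCG, at its target, and at its
initial guess:
\begin{equation}\label{Three}
  \begin{aligned}
    \mE_n(\bp^{(n+1)})&=\be^{(n+1)},\\
    \mE_n(\mL^{-1}\mR^*\mS\bq^{(n)})&=\mM\be^{(n)},\\
    \mE_n(\bp^{(n)})&=\be^{(n)}+\mN(\be^{(n)}-\be^{(n-1)})\qquad(n\geq1).
  \end{aligned}
\end{equation}
The first line is \eqref{Algo} and the second follows from \eqref{MN}.
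The third is where recycling enters: the previous update reads
$-2\alpha\mT\mR\bp^{(n)}+\alpha\bg=\bq^{(n)}-\mN\bq^{(n-1)}$.

By \eqref{Isometry} we have
$\Vert\mE_n(\bp)-\mE_n(\bp')\Vert=2\alpha\Vert\bp-\bp'\Vert_\mL$. So
the PCG estimate \eqref{CG}, multiplied by $2\alpha$, says that
\begin{equation}\label{OneStep}
  \Vert\be^{(n+1)}-\mM\be^{(n)}\Vert
  \leq\epsilon\,\Vert\mE_n(\bp^{(n)})-\mM\be^{(n)}\Vert\qquad(n\geq0).
\end{equation}
Insert the third line of \eqref{Three}. Since $\Vert\mN\Vert\leq1$ and
$\Vert\mM\Vert=\rho\leq1$, the triangle inequality gives
\begin{equation}\label{Recurrence}
  \Vert\be^{(n+1)}\Vert\leq(\rho+3\epsilon)\Vert\be^{(n)}\Vert
  +\epsilon\Vert\be^{(n-1)}\Vert\qquad(n\geq1).
\end{equation}

\begin{thm}\label{Main}\quad\\
  Assume $\rho+4\epsilon<1$, and let $\theta$ be the largest root of
  $t(t-\rho-3\epsilon)=\epsilon$. Then $\theta<1$ and, for any initial
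  data and all $n\geq0$, the iterates \eqref{Algo} satisfy
  \begin{equation*}
    \Vert\bq^{(n)}-\bq^{(\infty)}\Vert\leq C\theta^n,\qquad
    C:=\max\big\{\Vert\bq^{(0)}-\bq^{(\infty)}\Vert,\;
    \Vert\bp^{(0)}-\mL^{-1}\mR^*\mS\bq^{(0)}\Vert_\mL\big\}.
  \end{equation*}
\end{thm}
\begin{pf}
  On $[\rho+3\epsilon,\infty)$ the function $t(t-\rho-3\epsilon)$
  increases from $0$, and it exceeds $\epsilon$ at $t=1$. Hence
  $\rho+3\epsilon\leq\theta<1$. We have $\Vert\be^{(0)}\Vert\leq C$. For
  $n=0$ the right-hand side of \eqref{OneStep} is at most
  $2\alpha\epsilon C$, so
  $\Vert\be^{(1)}\Vert\leq(\rho+2\alpha\epsilon)C\leq C\theta$. For
  $n\geq1$, induction and \eqref{Recurrence} yield
  $\Vert\be^{(n+1)}\Vert\leq
  C\theta^{n-1}((\rho+3\epsilon)\theta+\epsilon)=C\theta^{n+1}$.
\end{pf}

\noindent
Take now the zero start $\bq^{(0)}=0$, $\bp^{(0)}=0$. Then
$C=\Vert\bq^{(\infty)}\Vert$, so the relative error is at most
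$\theta^n$. Moreover $\bp^{(1)}=0$ and
$\bq^{(1)}=\alpha\bg=(\Id-\mM)\bq^{(\infty)}$, which gives
$C\leq\Vert\bq^{(1)}\Vert/(1-\rho)$. Therefore, for every
$\sigma\in[\theta,1)$,
\begin{equation}\label{ZeroStart}
  \Vert\bq^{(n)}-\bq^{(\infty)}\Vert\leq
  \frac{\Vert\bq^{(1)}\Vert}{1-\sigma}\,\sigma^n\qquad(n\geq0).
\end{equation}
The next statement has the hypothesis on $k$ of \cite[Lem.~7.2]{CA}.

\begin{cor}\label{Original}\quad\\
  Assume $\epsilon<(\alpha(1-\alpha)\gamma_h^2/4)^2$. Then Theorem
  \ref{Main} applies and $\theta\leq\rho+2\sqrt{\epsilon}<1$. For the
  zero start, \eqref{ZeroStart} thus holds with
  $\sigma=\rho+2\sqrt{\epsilon}$, and also with
  $\sigma=\rho+4\sqrt{\epsilon}$ whenever this number is less than $1$.
\end{cor}
\begin{pf}
  Put $t:=\rho+2\sqrt\epsilon$. By \eqref{Rho} we have
  $\sqrt\epsilon<\delta/4\leq1/4$, so $4\epsilon\leq\sqrt\epsilon$ and
  $\rho+4\epsilon\leq t<\rho+\delta/2\leq1$. Both factors of
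  $t(t-\rho-3\epsilon)$ are at least $\sqrt\epsilon$, hence
  $t\geq\theta$.
\end{pf}

\section{Comparison with the original statements}\label{Comparison}

\paragraph{Hypotheses and rates.}
By \eqref{Rho}, Theorem \ref{Main} applies as soon as
$\epsilon<\delta/8$, whereas \cite[Lem.~7.2]{CA} asks for
$\epsilon<\delta^2/16$. Both conditions hold for large $k$, because
$\gamma_h>0$ by \cite[Cor.~6.2]{Cl}. The theorem also covers the
intermediate result \cite[Lem.~7.1]{CA}. The rate there is the largest
root $r$ of $t(t-\rho-4\epsilon)=2(2-\rho)\epsilon$, and the hypothesis
is $r<1$. This implies $\rho+4\epsilon\leq r<1$ and
$r(r-\rho-3\epsilon)\geq\epsilon$, so $\theta\leq r$ and
\eqref{ZeroStart} holds with $\sigma=r$.

\paragraph{The prefactor.}
Both lemmas of \cite{CA} bound the error by a multiple of
$\Vert\bq^{(0)}\Vert$. This cannot hold for all initial data, since the
zero start would force $\bq^{(\infty)}=0$. The proof in \cite{CA}
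implicitly starts from zero at index $-1$, that is, from
$\bq^{(0)}=\alpha\bg$ and $\bp^{(0)}=0$. This is our zero start shifted
by one index. For it, \eqref{ZeroStart} becomes
\begin{equation*}
  \Vert\bq^{(n)}-\bq^{(\infty)}\Vert\leq
  \frac{\Vert\bq^{(0)}\Vert}{1-\sigma}\,\sigma^{n+1}.
\end{equation*}
With $\sigma=r$ this is the estimate printed in Lemma 7.1 of \cite{CA}.
With $\sigma=\rho+4\sqrt\epsilon<1$ it implies the one printed in
Lemma 7.2.

\paragraph{The assertion $\rho+4\sqrt\epsilon<1$.}
In \cite{CA} this is deduced from $\rho\leq1-\delta$, whereas
\eqref{Rho} only gives $\rho^2\leq1-\delta$. The assertion can indeed
fail. Take $\alpha=1/2$, $\mJ=1$, and $\mathbb{P}_1$ elements on a mesh
consisting of one equilateral triangle, so that $\mB=\mR=\Pi=\Id$. The
matrix $\mA$ is circulant, hence normal, and it is invertible because
its imaginary part is negative definite. Choose
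$\mT:=3(\mA^*\mA)^{1/2}$. An orthonormal eigenbasis of $\mA$ is also
$\mT^{-1}$-orthogonal. If $a$ is an eigenvalue of $\mA$ and
$\omega:=a/|a|$, the corresponding eigenvalues of $\Id+\Pi\mS$ and of
$\mM$ are
\begin{equation*}
  \frac{2\omega}{\omega-3i}\qquad\text{and}\qquad\frac{-3i}{\omega-3i}.
\end{equation*}
So $\gamma_h\geq1/2$ and $\delta\geq1/16$. As $\kappa\to0$, the matrix
$\mA$ tends to the stiffness matrix, which has a positive eigenvalue.
Hence some $\omega$ tends to $1$, and since $3/\sqrt{10}>0.94$ we get
$\rho>0.94$ for small $\kappa$. Finally, $\cond(\mP\mL)$ can be given any
value in $[1,\infty)$, so we may choose $\mP$ with
$4\sqrt\epsilon=0.06<\delta$. The hypothesis of \cite[Lem.~7.2]{CA} then
holds, yet $\rho+4\sqrt\epsilon>1$.

The geometric convergence claimed in \cite{CA} remains true in such
cases. By Corollary \ref{Original}, the lemma holds under its original
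hypothesis, for the initial data above, once $4\sqrt\epsilon$ is
replaced by $2\sqrt\epsilon$ throughout its conclusion.

\begin{thebibliography}{9}

\bibitem{BS}
K.~Bredies and H.~Sun.
Preconditioned Douglas--Rachford splitting methods for convex-concave
saddle-point problems.
\emph{SIAM J. Numer. Anal.}, 53:421--444, 2015.

\bibitem{CL}
J.~Chen and I.~Loris.
On starting and stopping criteria for nested primal-dual iterations.
\emph{Numer. Algorithms}, 82:605--621, 2019.

\bibitem{Cl}
X.~Claeys.
Nonselfadjoint impedance in generalized optimized Schwarz methods.
\emph{IMA J. Numer. Anal.}, 43, 2023. arXiv:2108.03652.

\bibitem{CA}
X.~Claeys and R.~Atchekzai.
Accelerating non-local exchange in generalized optimized Schwarz methods.
arXiv:2401.03073, January 2024. Journal version: X.~Claeys and
R.~Delville Atchekzai, \emph{SMAI J. Comput. Math.}, 11:517--532, 2025.

\bibitem{CP}
X.~Claeys and E.~Parolin.
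Robust treatment of cross-points in optimized Schwarz methods.
\emph{Numer. Math.}, 151:405--442, 2022. arXiv:2003.06657.

\bibitem{GO}
G.~H. Golub and M.~L. Overton.
The convergence of inexact Chebyshev and Richardson iterative methods
for solving linear systems.
\emph{Numer. Math.}, 53:571--593, 1988.

\bibitem{LS}
J.~Liesen and Z.~Strako\v{s}.
\emph{Krylov Subspace Methods: Principles and Analysis}.
Oxford University Press, 2013.

\bibitem{Ni}
N.~K. Nichols.
On the convergence of two-stage iterative processes for solving linear
equations.
\emph{SIAM J. Numer. Anal.}, 10:460--469, 1973.

\end{thebibliography}

\end{document}
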